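# The Cost of the First Feasible Point in Combined Phase I–Phase II Methods of Feasible Directions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Combined phase I–phase II methods let the cost influence the search for a feasible point, through a weight $\gamma$. We ask how good the first feasible point then is. We treat convex problems and the direction-finding programs of Polak, Trahan and Mayne, with a step size rule that caps the step at one and also tests the cost. For their program of Pironneau–Polak type, the worst-case optimality gap of the first feasible point is exactly
$$\Delta+\tfrac12\gamma R^2+\max\{\gamma-1,0\}P .$$
Here $\Delta$ and $P$ bound the initial gap and violation, and $R$ bounds the radius of a level set. No constraint qualification or Lipschitz constant enters. We give bounds for three other programs, one of them exact over linear problems. For the first program, no continuous nondecreasing function of the violation can replace the weighted term so as to give both a finite bound and a finite phase I. A summable correction gives both, under Slater's condition and for locally Lipschitz gradients.

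## I. Introduction

A separate phase I takes no account of the cost, so the feasible point it returns can be arbitrarily poor. Polak, Trahan and Mayne [1] addressed this by keeping the cost in the direction-finding program and granting it an allowance of $\gamma$ times the current violation. Their convergence theorem concerns accumulation points. It leaves open what the device achieves at the moment feasibility is reached.

Their own experiment shows that the answer depends strongly on $\gamma$. On a nonconvex problem with optimal value $-0.675$, the first feasible points tabulated have cost $-0.443$ for a separate phase I, $-0.650$ for $\gamma=1$, and $-0.068$ for $\gamma=2$ (see Appendix B). We therefore ask how far from optimal the first feasible point can be, as a function of $\gamma$.

For convex problems we obtain the formula in the abstract. Up to $\gamma=1$, the whole of phase I obeys a bound of the kind satisfied by one proximal step with weight $\gamma$. Beyond $\gamma=1$, a loss proportional to the initial violation appears. The $\epsilon$-active quadratic program incurs a further loss, inversely proportional to its anti-jamming constant. The step size rule of [1] has to be changed in two respects for such bounds to hold, as Section II shows.

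Later work on these methods has dealt with convergence and its speed. Polak and He [2] unified the step size rules, steered the approach to feasibility by a parameter, and proved linear convergence; see also [3]. Li and Milz [4] give complexity bounds for stationarity from infeasible starts. The closest result known to us is due to Muehlebach and Jordan [5, Proposition 2]. For a related continuous flow, it implies that a cost starting below the optimal value stays there. It requires a strongly convex cost, a constraint qualification, and a steering parameter at most twice the modulus of convexity. Our bounds hold for discrete iterations and every $\gamma$, without strong convexity or a constraint qualification. The cost reached by a feasibility-seeking method is also studied in superiorization [6], where the benchmark is the unperturbed method. Our benchmark is the optimum.

## II. A Model for Phase I

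Consider the problem
$$\min\{f^0(z)\mid f^j(z)\le 0,\ j=1,\dots,m\},\qquad z\in\mathbb R^n. \tag{1}$$

**Assumption 1.** The functions $f^0,\dots,f^m$ are convex and continuously differentiable, and (1) has a solution $u$. □

This assumption holds throughout. We write $f^*=f^0(u)$, $\psi=\max_{j\ge1}f^j$, $t_+=\max\{t,0\}$ and $C=[-1,1]^n$.

Let $\psi(z)>0$, and let $\omega>0$ be a number, which we call the *allowance*. In [1], $\omega=\gamma\psi(z)$ with $\gamma\ge1$; we admit all $\gamma>0$. We keep the numbering $\pi$ of the direction-finding programs in [1] and treat $\pi=1,\dots,4$. For $\pi\in\{2,3\}$ let
$$\phi(h)=\max\{\langle\nabla f^0(z),h\rangle-\omega;\ f^j(z)-\psi(z)+\langle\nabla f^j(z),h\rangle,\ j\ge1\}. \tag{2}$$
For $\pi\in\{1,4\}$, with $J_\epsilon(z)=\{j\ge1\mid f^j(z)\ge\psi(z)-\epsilon\}$, let
$$\phi(h)=\max\{\langle\nabla f^0(z),h\rangle-\omega;\ \langle\nabla f^j(z),h\rangle,\ j\in J_\epsilon(z)\}. \tag{3}$$
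The optimality functions, in primal form, are
$$\theta=\min_{h\in C}\phi(h)\quad(\pi=1,2),\qquad \theta=\min_{h\in\mathbb R^n}\{\tfrac12\|h\|^2+\phi(h)\}\quad(\pi=3,4). \tag{4}$$
Thus $\pi=2$ derives from Topkis and Veinott and $\pi=3$ from Pironneau and Polak. The programs $\pi=1,4$ are their $\epsilon$-active counterparts.

**Algorithm Model**

*Data:* $\pi\in\{1,2,3,4\}$, $\beta\in(0,1)$, $\delta\in(0,1]$, $\epsilon_0>0$, and $z_0$ with $\psi(z_0)>0$. For $\pi\in\{3,4\}$, $\alpha=1$. For $\pi\in\{1,2\}$, $\alpha\in(0,1)$, and $\alpha=1$ is also admitted if (1) is a linear program.

*Step 0:* Set $i=0$.

*Step 1:* If $\psi(z_i)\le0$, stop. Otherwise choose an allowance $\omega_i>0$.

*Step 2:* Compute the value $\theta_i$ and a minimizer $h_i$ of (4). For $\pi\in\{1,4\}$, use the first $\epsilon$ among $\epsilon_0,\epsilon_0/2,\dots$ for which $\theta_i\le-\delta\epsilon$.

*Step 3:* Find the largest $s_i\in\{1,\beta,\beta^2,\dots\}$ such that
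$$\psi(z_i+s_ih_i)-\psi(z_i)\le\alpha s_i\theta_i, \tag{5}$$
$$f^0(z_i+s_ih_i)-f^0(z_i)\le s_i(\alpha\theta_i+\omega_i). \tag{6}$$

*Step 4:* Set $z_{i+1}=z_i+s_ih_i$, increase $i$ by one, and go to Step 1. □

The model is well defined. A small multiple of $u-z_i$ gives a negative value in (4), uniformly for $\epsilon\le\psi(z_i)/2$. Hence Step 2 ends with $\theta_i<0$ and $h_i\neq0$. If $\alpha<1$ or $\pi\in\{3,4\}$, then $\phi(h_i)<\alpha\theta_i$, so small steps pass both tests. On a linear program $\phi(h_i)\le\alpha\theta_i$ suffices for this, and $s_i=1$ when $\pi\in\{2,3\}$. Phase II never raises the cost, so our cost bounds persist after the model stops.

**Comment.** In [1], phase I tests only the decrease of $\psi$, and step sizes up to $\hat M=\max\{1,M/\|h_i\|_\infty\}$ are allowed. Each feature rules out a bound of the type we seek. Take $\pi=3$, the single constraint $-z\le0$ in $\mathbb R$, and $z_0=-p$ with $p>0$ small.

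- For $f^0(z)=Kz$, every step size passes the test of [1], so $z_1>\beta M-p$.
- For $f^0(z)=K(z_+)^2$ and $\gamma>1$, the unit step passes that test and gives $z_1=(\gamma-1)p$.

In both cases $z_1$ is feasible and $f^0(z_1)-f^*\to\infty$ as $K\to\infty$. On linear programs with $\pi\in\{2,3\}$, the model agrees with [1] whenever $\hat M=1$. □

## III. Bounds on the Cost

Let $\Delta\ge0$ and $P>0$ satisfy
$$f^0(z_0)\le f^*+\Delta,\qquad\psi(z_0)\le P. \tag{7}$$
One can take $\Delta=0$ when $z_0$ solves a relaxation of (1), for instance when constraints have just been added or tightened. For $\pi\in\{3,4\}$, let $R>0$ satisfy
$$\|z-u\|\le R\quad\text{whenever }\psi(z)\le P\text{ and }f^0(z)\le f^*+\Delta. \tag{8}$$
By convexity, such an $R$ exists if the solution set is bounded. For $\pi\in\{1,2\}$ we instead require $R\ge1$ and
$$\|z-u\|_\infty\le R\quad\text{whenever }\psi(z)\le P. \tag{9}$$

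Put $d=0$ for $\pi\in\{2,3\}$ and $d=1/\delta$ for $\pi\in\{1,4\}$. We abbreviate
$$\psi_i=\psi(z_i),\quad e_i=f^0(z_i)-f^*-\Delta,\quad r_i=\|z_i-u\|,\quad A_i=\tfrac12(r_i^2-r_{i+1}^2).$$

The next lemma combines two familiar devices: comparison with a step toward the solution, as in [7], and the basic estimate for a proximal step, as in [8].

**Lemma 1.** Let $\psi_i>0$, $\tau\in(0,1]$ and $h'=\tau(u-z_i)$. Then
$$\phi(h')\le\max\{-\tau e_i-\omega_i,\ -\tau(\psi_i+d\theta_i)\}. \tag{10}$$
If $\pi\in\{3,4\}$, then also
$$s_i\theta_i\le\tau A_i+s_i\phi(h'). \tag{11}$$

**Proof:** Convexity gives $\langle\nabla f^0(z_i),h'\rangle\le-\tau e_i$ and $\langle\nabla f^j(z_i),h'\rangle\le-\tau f^j(z_i)$ for $j\ge1$. A constraint term in (2) is therefore at most $(1-\tau)f^j(z_i)-\psi_i\le-\tau\psi_i$. A constraint term in (3) is at most $-\tau(\psi_i-\epsilon)$, and $\epsilon\le-d\theta_i$. This proves (10).

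For $\pi\in\{3,4\}$, strong convexity of the minimand in (4) gives
$$\theta_i+\tfrac12\|h'-h_i\|^2\le\tfrac12\|h'\|^2+\phi(h').$$
Hence $\theta_i-\phi(h')\le\tau\langle u-z_i,h_i\rangle-\frac12\|h_i\|^2$. Since $A_i=s_i\langle u-z_i,h_i\rangle-\frac12s_i^2\|h_i\|^2$ and $\tau s_i\le1$, (11) follows. □

**Theorem 1.** Let $\pi\in\{3,4\}$, let (7) and (8) hold, and let $\gamma>0$. Suppose that $\omega_i\le\gamma\psi_i+b_i$, where $b_i\ge0$ and $\sum_i b_i\le b$. Put $c=(\gamma-1)_++\gamma d$. Then every iterate, including the first feasible one, satisfies
$$f^0(z_i)-f^*\le\Delta+\tfrac12\gamma R^2+cP+b. \tag{12}$$
Every infeasible iterate also satisfies
$$r_i^2\le R^2+2(cP+b)/\gamma. \tag{13}$$

**Proof:** Put $\tau=\min\{\gamma,1\}$ and $\kappa=\tau/(1+\tau d)$. Then $\kappa\le\tau$ and $(1+c)\kappa=\gamma$. For infeasible $z_i$ define
$$V_i=(e_i)_++\tfrac12\gamma r_i^2+c\psi_i.$$
We claim that, whenever $e_{i+1}>0$,
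$$e_{i+1}+\tfrac12\gamma r_{i+1}^2+c\psi_{i+1}\le V_i+b_i, \tag{14}$$
$$e_{i+1}\le V_i+b_i. \tag{15}$$
The second inequality needs its own proof because $\psi_{i+1}$ may be negative. We distinguish two cases.

(1) Suppose the second entry attains the maximum in (10). Then (11) gives $s_i\theta_i\le\kappa(A_i-s_i\psi_i)$. By (5) and (6),
$$e_{i+1}-e_i+c(\psi_{i+1}-\psi_i)\le(1+c)s_i\theta_i+\gamma s_i\psi_i+b_i\le\gamma A_i+b_i,$$
which implies (14). By (6) alone,
$$e_{i+1}-e_i\le\kappa A_i+(\gamma-\kappa)s_i\psi_i+b_i.$$
Since $\kappa A_i\le\frac12\gamma r_i^2$ and $\gamma-\kappa=c\kappa\le c$, we obtain (15).

(2) Suppose the first entry attains the maximum. Then $s_i(\theta_i+\omega_i)\le\tau A_i-s_i\tau e_i$, so (6) gives
$$e_{i+1}\le(1-s_i\tau)e_i+\tau A_i\le(e_i)_++\tau A_i.$$
This implies (15). If $A_i\ge0$, it also implies (14), because $\tau\le\gamma$ and $\psi$ decreases. If $A_i<0$, then $e_{i+1}>0$ forces $e_i>0$. Therefore $\psi_{i+1}-\psi_i\le s_i\theta_i\le\tau A_i$, and
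$$e_{i+1}-e_i+c(\psi_{i+1}-\psi_i)\le(1+c)\tau A_i\le\gamma A_i.$$
Again (14) holds.

It follows by induction that every infeasible iterate satisfies
$$V_i\le\tfrac12\gamma R^2+cP+\textstyle\sum_{l<i}b_l.$$
Indeed, if $e_i\le0$, as it is for $i=0$, this follows from (8). If $e_i>0$, it follows from (14). This bound gives (13), and with (15) it gives (12). □

For the linear direction-finding programs the bound has a different form.

**Theorem 2.** Let $\pi\in\{1,2\}$ and $\omega_i=\gamma\psi_i$, and let (7) and (9) hold with $R\ge1$. Then every iterate, including the first feasible one, satisfies
$$f^0(z_i)-f^*\le\Delta+cP,\qquad c=\frac{\max\{1,\gamma(R+d)\}}{\alpha}-1. \tag{16}$$

**Proof:** Take $\tau=1/R$ in Lemma 1. Then $h'\in C$, so $\theta_i\le\phi(h')$. Put $\kappa=\min\{\gamma,1/(R+d)\}\le1$, so that $c=\gamma/(\alpha\kappa)-1$. By (5),
$$D_i:=\psi_i-(\psi_{i+1})_+\ge\min\{\psi_i,\ \alpha s_i|\theta_i|\}.$$

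If $\theta_i\le-\kappa\psi_i$, then $D_i\ge\alpha s_i\kappa\psi_i$, and (6) gives
$$e_{i+1}-e_i\le s_i(\gamma-\alpha\kappa)\psi_i\le cD_i.$$

If $\theta_i>-\kappa\psi_i$, then $D_i\ge\alpha s_i|\theta_i|$. Moreover, $\theta_i$ exceeds the second entry in (10), so $\theta_i+\gamma\psi_i\le-\tau e_i$. Now (6) gives
$$e_{i+1}\le(1-s_i\tau)e_i+(1-\alpha)s_i|\theta_i|\le(e_i)_++cD_i.$$

In both cases $(e_{i+1})_+\le(e_i)_++cD_i$. Since $e_0\le0$ and $\sum D_i\le P$, (16) follows. □

In particular, consider a linear program with $\pi=2$, $\alpha=1$, $\Delta=0$ and $\gamma R\le1$. If a feasible point is reached, it is optimal.

## IV. The Worst Case

Fix the algorithm and the numbers $\Delta,P,R$. For $\pi\in\{3,4\}$, let $\mathcal W$ be the supremum of $f^0-f^*$ at the first feasible iterate. The supremum is over all problems and starting points that satisfy Assumption 1, (7) and (8), and for which phase I ends.

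Call $\omega:(0,P]\to(0,\infty)$ an *allowance function* if it is continuous and nondecreasing. The following lower bound is proved in Appendix A.

**Lemma 2.** Let $\pi=3$ and $\omega_i=\omega(\psi_i)$, where $\omega$ is an allowance function. Let $\rho>0$, $N=\lfloor R/\rho\rfloor-2\ge1$ and $N\rho^2\le P_0\le P$. Put
$$G=\Delta+\omega(P_0)-P_0+\sum_{l=1}^{N-1}\omega(l\rho^2). \tag{17}$$
If $G>0$, then $\mathcal W\ge G$. This remains true when the supremum is restricted to linear programs in three variables that have strictly feasible points. □

**Theorem 3.** Let $\omega_i=\gamma\psi_i$ with $\gamma>0$.

(i) For $\pi=3$ and all $\Delta\ge0$, $P>0$, $R>0$,
$$\mathcal W=\Delta+\tfrac12\gamma R^2+(\gamma-1)_+P. \tag{18}$$

(ii) Let $\pi=2$, $\alpha=1$, $R>1$ and $\gamma R>1$. Take the corresponding supremum over linear programs of all dimensions satisfying (7) and (9), and over all choices of minimizers in Step 2. It equals $\Delta+(\gamma R-1)P$.

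(iii) Let $\pi=4$, $\Delta=0$, $\gamma\ge80\delta$ and $P\le\epsilon_0/2$. Then $\mathcal W\ge\gamma P/(120\delta)$ for every $R>0$.

**Proof:** The upper bounds in (i) and (ii) are Theorems 1 and 2. For the lower bound in (i), (17) becomes
$$G=\Delta+(\gamma-1)P_0+\tfrac12\gamma\rho^2N(N-1).$$
Take $P_0=P$ if $\gamma\ge1$ and $P_0=N\rho^2$ otherwise. As $\rho\to0$, we have $N\rho\to R$ and $N\rho^2\to0$, so $G$ tends to the right side of (18). The lower bounds in (ii) and (iii) are constructed in Appendix A. □

Part (iii) shows that, in the stated range, the term $\gamma P/\delta$ in (12) has the right order.

## V. Finite Termination

A bound on the first feasible point is most useful if that point is sure to be reached. One might try to ensure this with an allowance that vanishes more slowly than $\psi$, such as $\sqrt\psi$. The next theorem shows that doing so destroys the bound.

**Theorem 4.** Let $\pi=3$ and $\omega_i=\omega(\psi_i)$, where $\omega$ is an allowance function. Put $\gamma=\sup_{0<t\le P}\omega(t)/t$.

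(i) If $\gamma<\infty$, then $\mathcal W<\infty$. However, there is a linear program with strictly feasible points on which phase I never ends, from any start with $0<\psi(z_0)\le P$.

(ii) If $\gamma=\infty$, then $\mathcal W=\infty$ for every $\Delta\ge0$ and $R>0$.

**Proof:** (i) Finiteness follows from Theorem 1. Consider $\min\{\gamma z\mid-z\le0\}$. At $z=-t$ with $0<t\le P$, the step size is one and the direction is $\min\{1,\omega(t)/(\gamma+1)\}<t$. So the next iterate is infeasible.

(ii) Let $t\to0$ along a sequence on which $\omega(t)/t\to\infty$. Apply Lemma 2 with $\rho=2t/R$ and $P_0=N\rho^2\le2t$. At least $R^2/(4t)-4$ of the indices in (17) satisfy $l\rho^2\ge t$. Hence
$$G\ge\big(R^2/(4t)-4\big)\,\omega(t)-2t\to\infty.\qquad\square$$

Both properties can be had if the allowance also depends on the iteration count. We add a summable sequence, a device familiar from superiorization [6].

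**Theorem 5.** Let $\pi=3$, and let (7) and (8) hold. Suppose that the gradients are locally Lipschitz and that $\psi(\bar z)<0$ for some $\bar z$. For $\eta\in(0,R^2]$ use
$$\omega_i=\frac{\eta}{R^2}\,\psi_i+\frac{\eta}{2(i+1)(i+2)}. \tag{19}$$
Then phase I ends, at a point of cost at most $f^*+\Delta+\eta$. For a fixed problem and starting point, it takes $O(\eta^{-1}\log\eta^{-1})$ iterations as $\eta\to0$.

**Proof:** Apply Theorem 1 with $\gamma=\eta/R^2\le1$, $c=0$ and $b=\eta/2$. It gives the cost bound, and $r_i^2\le2R^2$ for all infeasible iterates. The constants introduced below do not depend on $\eta$.

Each $-h_i$ is a convex combination of the gradients at $z_i$. All trial points therefore lie in a fixed ball, on which the gradients have a Lipschitz constant $L>0$. For $s\le\min\{1,1/L\}$, the linearization errors are at most $\frac12s\|h_i\|^2$, so (5) and (6) hold. Thus $s_i\ge\min\{1,\beta/L\}$.

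Let $\sigma=-\psi(\bar z)$. Choose positive constants $D\ge\|\bar z-z_i\|$ and $E\ge f^0(\bar z)-f^0(z_i)$, valid for all infeasible iterates. Substituting $\tau(\bar z-z_i)$ in (4), with $\tau\in(0,1]$, gives
$$\theta_i\le\tfrac12\tau^2D^2+\max\{\tau E-\omega_i,\ -\tau\sigma\}.$$
For $\tau=\min\{1,\ \sigma/D^2,\ \omega_i/(E+\sigma)\}$, this yields $\theta_i\le-\tau\sigma/2$. Since $\omega_i\le P+R^2$, this $\tau$ is at least a fixed multiple of $\omega_i$. By (5), there is therefore a constant $q>0$ such that
$$\psi_{i+1}\le\psi_i-q\omega_i. \tag{20}$$
If $z_{i+1}$ is infeasible, (19) and (20) imply
$$\frac{q\eta}{2(i+2)^2}<\psi_i\le Pe^{-q\eta i/R^2}.$$
This fails for some $i=O(\eta^{-1}\log\eta^{-1})$. □

The rule (19) does not use $\bar z$, $\sigma$ or $L$. When $\Delta=0$, its first feasible point is already $\eta$-optimal.

## VI. Conclusions

On convex problems, and with the step size rule (5)–(6), the regard for the cost built into the methods of [1] has a definite value. For $\pi=3$, the worst-case gap of the first feasible point is exactly (18). Among the weights $\gamma\ge1$ admitted in [1], only $\gamma=1$ gives a formula with no term in the initial violation. Allowances of linear order are the largest functions of the violation for which a bound exists, and none of them makes phase I finite on all strictly feasible problems. The correction (19) removes this defect under the assumptions of Theorem 5.

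We have not determined the exact worst case for the $\epsilon$-active programs, or for $\pi=2$ on nonlinear problems. The fifth program of [1] is not treated.

## Appendix A

We give the constructions used in Section IV. On a linear program with $\pi\in\{2,3\}$ the step size is one. Write $z'=z+h$ and $p=\psi(z)+\phi(h)$. The iteration then minimizes over $(z',p)$ subject to
$$f^0(z')-f^0(z)+\psi(z)-\omega\le p,\qquad f^j(z')\le p\quad(j\ge1). \tag{A1}$$
For $\pi=3$ the minimand is $p+\frac12\|z'-z\|^2$. For $\pi=2$ it is $p$, with the further constraint $z'-z\in C$.

In each construction the origin is a solution, $f^*=0$, and a small positive value of $y$ with all other coordinates zero is strictly feasible.

**Proof of Lemma 2:** Put $\bar Y=\Delta+(2N+1)\omega(P)$. Choose $a\in(0,\frac14]$ so small that $a\bar Y<\rho^2$ and
$$G_a:=\Delta+\omega(P_0)-P_0+\sum_{l=1}^{N-1}\omega(l\rho^2-a\bar Y)>0.$$
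Note that $G_a\to G$ as $a\to0$.

Let $z=(x,y,w)$. For a large $K$, chosen after $a$, write $Y=Ky$ and $W=Kw$, and define
$$f^0=Y,\qquad f^1=\rho x-aY,\qquad f^{2,3}=\pm W-aY,\qquad f^{4,5}=K(\pm x-(N+1)\rho).$$
Start at $x_0=N\rho$, $Y_0=\Delta$, $W_0=P_0+a\Delta$, so that $\psi_0=P_0$. On the set in (8), $|x|\le R-\rho+P/K$, while $Y$ and $W$ are bounded independently of $K$. Hence (8) holds with $u=0$ for large $K$.

Consider any of the first $2N+1$ steps, taken from an infeasible point with $0\le x\le N\rho$. Solve the program first without $f^4$ and $f^5$. Since $p\le\psi\le P$, the cost inequality in (A1) gives $Y'\le Y+\omega(P)$, and so $Y'\le\bar Y$ by induction. Also $|W'|-aY'\le p$. Thus $p\ge-a\bar Y$, and $Y',W'$ are bounded independently of $K$.

The multipliers $\mu^0,\dots,\mu^3\ge0$ sum to one and satisfy
$$x'=x-\rho\mu^1,\qquad Y'-Y=K^2\big(a-(1+a)\mu^0\big),\qquad W'-W=K^2(\mu^3-\mu^2). \tag{A2}$$
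If $\mu^1>0$, then $\rho x'-aY'=p\ge-aY'$. Hence $0\le x'\le x$ in all cases. It follows that $f^{4,5}(z')\le-K\rho<p$ for large $K$, so the omitted constraints do not affect the solution.

For large $K$, (A2) also gives $0<\mu^0<\frac14$ and $|\mu^2-\mu^3|\le\frac14$. The cost inequality in (A1) is therefore tight, and so is at least one constraint inequality. Consequently $\psi(z')=p$ and
$$Y_{i+1}-\psi_{i+1}=Y_i-\psi_i+\omega(\psi_i). \tag{A3}$$
Since $x_i\ge(N-i)\rho$, we have $\psi_i\ge(N-i)\rho^2-a\bar Y>0$ for $i<N$. Phase I thus lasts at least $N$ steps, and (A3) gives
$$Y_i-\psi_i\ge G_a\qquad\text{for all iterates with } N\le i\le 2N+1. \tag{A4}$$

In each step, either $\mu^1\ge\frac12$ or both $\mu^2$ and $\mu^3$ are positive. The first alternative lowers $x$ by at least $\rho/2$, so it occurs at most $2N$ times. In the second, $\psi(z')=-aY'$ and $x'=0$. The new index is then at least $N$, and (A4) gives $Y'>0$, so $z'$ is feasible.

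Phase I therefore ends at an index $T$ with $N\le T\le2N+1$. Since $\psi_T\ge-aY_T$, (A4) gives $Y_T\ge G_a/(1+a)$. Now let $a\to0$. □

**Proof of the lower bound in Theorem 3(ii):** Choose $1<R'<R''<R$ and an integer $N\ge1$. Put $q=1-1/R'$ and
$$G=\Delta-P+\gamma PR'(1-q^N).$$
We can make $G$ positive and arbitrarily close to $\Delta+(\gamma R-1)P$.

Use the variables $x^0,\dots,x^{N-1},y$ and the cost $Y=Ky$. With $\rho_j=Pq^j/R'$ and a small $a>0$, impose
$$\rho_jx^j-aY\le0\quad(0\le j<N),\qquad-aY\le0,$$
together with $K(\pm\zeta-R'')\le0$ for each coordinate $\zeta$. Then (9) holds with $u=0$ for large $K$. Start at $x^j=R'$ for all $j$, and $Y=\Delta$.

Define $m_0=P$ and $m_{i+1}=(m_i-\rho_{l(i)})_+$, where $l(i)=\min\{i,N-1\}$. Then $m_i=Pq^i$ for $i\le N$, and there is a first $T$ with $m_T=0$. We claim that the following is an admissible run, up to index $T$ or the first feasible iterate:
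$$x_i^j=\min\{R',m_i/\rho_j\},\qquad\psi_i=m_i-aY_i,\qquad Y_{i+1}-\psi_{i+1}=Y_i+(\gamma-1)\psi_i. \tag{A5}$$

At step $i$ we have $\rho_{l(i)}x_i^{l(i)}=m_i$. Every $(z',p)$ that satisfies (A1) and $z'-z_i\in C$ therefore obeys
$$p+aY'\ge m_{i+1},\qquad Y'-p\le Y_i+(\gamma-1)\psi_i.$$
These inequalities give a lower bound on $p$, which the point in (A5) attains with $p=\psi_{i+1}$.

That point is also feasible for the program. A coordinate $x^j$ with $j\le l(i)$ moves by at most $\rho_{l(i)}/\rho_j\le1$, and the other $x^j$ do not move. The numbers $Y_i$ do not depend on $K$, so for large $K$ the move in $y$ is at most one and the box constraints are slack. This proves the claim.

As $a\to0$, we have $\psi_i\to m_i>0$ for $i<T$, and
$$(1+a)Y_T=Y_T-\psi_T\to\Delta-P+\gamma\sum_{i<T}m_i\ge G.$$
For small $a$, therefore, $\psi_T=-aY_T<0$ and $z_T$ is the first feasible iterate. Its cost tends to a limit that is at least $G$. □

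**Proof of Theorem 3(iii):** Put $a=16\delta/(\gamma-16\delta)\le\frac14$, so that $a\gamma/(1+a)=16\delta$. With $Y=Ky$ and $W=Kw$, let
$$f^0=Y,\qquad f^{1,2}=\pm W-aY,$$
and start at $Y=0$, $W=P$. Condition (8) holds with $u=0$ for large $K$.

Suppose that $W=P$ and $P/2\le\psi\le P$. For $\epsilon\ge2P$, both constraints are $\epsilon$-active. For large $K$ the minimizer in (4) then has $h_w=0$ and $Kh_y=\gamma\psi/(1+a)$, and
$$\theta=-16\delta\psi+\tfrac12h_y^2\le-8\delta\psi\le-4\delta P.$$
The halving sequence contains a value in $[2P,4P)$, so Step 2 accepts some $\epsilon\ge2P$. The unit step is taken. It preserves $W$ and multiplies $\psi$ by $1-16\delta$. After finitely many such steps, $\psi=P-aY<P/2$, and hence
$$Y-2\psi\ge P/(2a)-P. \tag{A6}$$

No later step decreases $Y-2\psi$. To see this, write $h=-\sum\mu^j\nabla f^j$ with the multipliers of (4). Then $\phi(h)=-\|h\|^2-\mu^0\omega$, so $\phi(h)\ge2\theta$. If $\mu^0>0$, the change in $Y$ is $s(\phi(h)+\omega)\ge2s\theta$, which by (5) is at least twice the change in $\psi$. If $\mu^0=0$, then $Y$ increases.

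Since $\psi\ge-aY$, it follows from (A6) that this iterate and all later ones satisfy
$$Y\ge Y_*:=\frac{(1-2a)P}{2a(1+2a)}\ge\frac{P}{6a}\ge\frac{\gamma P}{120\delta}.$$

It remains to show that phase I ends. At each of these iterates that is infeasible, $|W|>aY_*$, so only one constraint is $\epsilon$-active when $\epsilon\le2aY_*$. Its gradient and $\nabla f^0$ are linearly independent. Hence $\theta\le-\frac12\|h\|^2$ is bounded away from zero for such $\epsilon$.

The accepted values of $\epsilon$, and therefore of $|\theta|$, are thus bounded away from zero. So are the step sizes, because $h$ and $\theta$ are bounded and an omitted constraint lies at least $\epsilon$ below $\psi$. By (5), $\psi$ falls by at least a fixed amount at each step. □

## Appendix B

The three costs quoted in Section I belong to the first feasible rows of Tables 1b, 2 and 3 in the memorandum version of [1]. The first two are as tabulated. The third is given there as $-0.6768$, which is below the reported optimum. We recomputed it from the tabulated point, using the negative of the hexagon area
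$$\tfrac12\,(z^1z^4-z^2z^3+z^3-z^5+z^5z^8-z^6z^7).$$
This formula reproduces the other two costs and gives $-0.068$ for the third. The hexagon problem is nonconvex, and we use it only as motivation.
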